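# Sharp rates for signal reconstruction from determinantal nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a function in a reproducing kernel Hilbert space (RKHS) can be approximated using $N$ determinantal nodes. Belhadji, Bardenet and Chainais bounded the mean square $L^2$ error under a projection determinantal point process (DPP) and under continuous volume sampling (CVS). Their bounds fall short of the optimal rate, and their experiments suggested faster convergence. For kernels with eigenvalues $m^{-\alpha}$, we determine the exact worst-case rates of kernel interpolation and of least squares, under both designs and at every level of smoothness. On the unit ball of the RKHS, the known exponents $\alpha(\alpha-1)/(\alpha+1)$ and $\alpha^2/(\alpha+1)$ for interpolation cannot be improved, whereas the least-squares bound under CVS can. We also find the best exponent that any reconstruction can guarantee from CVS nodes, namely $\alpha(\alpha+1)/(\alpha+2)$. Kernel interpolation can thus be beaten, yet CVS can be polynomially worse than i.i.d. Christoffel sampling. Finally, for periodic kernels with at least geometric spectral decay, both designs lose a factor of order $N$ against equispaced nodes, whatever the reconstruction.

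**Keywords:** lower bounds; determinantal point processes; continuous volume sampling; kernel interpolation; superconvergence.

## 1 Introduction

How many samples are needed to recover a signal is one of the oldest questions in approximation theory. When the signal lies in an RKHS, the answer is governed by the eigenvalues $\sigma_m$ of the kernel. If $\sigma_m=m^{-\alpha}$ with $\alpha>1$, the best squared $L^2$ error achievable on the unit ball with $N$ evaluations has order $N^{-\alpha}$. This holds both in mean square (Krieg, 2019; Chkifa and Dolbeault, 2023) and in the worst case (Dolbeault et al., 2023). Independent draws from the Christoffel density miss this rate by at most a power of $\log N$ (Cohen and Migliorati, 2017).

Determinantal designs add repulsion between the nodes, so one may hope that they do better than independent ones; see Nouy and Michel (2023) and the survey of Krieg and Ullrich (2026). Belhadji et al. (2019, 2020) proposed two such designs, a projection DPP and CVS. Belhadji et al. (2023), henceforth BBC, analyzed them in $L^2$ norm for arbitrary kernels. For kernel interpolation they obtained the rates $N^{-\alpha(\alpha-1)/(\alpha+1)}$ and $N^{-\alpha^2/(\alpha+1)}$, respectively. These exponents arise from balancing two terms of an upper bound, and BBC observed faster convergence numerically. They also asked whether the expected worst-case error decays at the optimal rate.

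This work shows that both exponents are exact, and answers that question in the negative for general kernels. We compute the sharp rate for interpolation and for least squares at every level of smoothness, which requires new upper bounds as well as lower bounds. Under CVS, we then separate the loss due to interpolation from the loss due to the nodes, by finding the best rate over all reconstructions. Last, we show that the bounds of BBC are also attained by classical kernels such as the periodized Gaussian.

Section 2 fixes the setting and reviews earlier work. Section 3 states our results and then proves them. Sections 4 and 5 contain open questions and a conclusion.

## 2 Determinantal sampling and reconstruction in RKHSs

### 2.1 Notations and assumptions

We keep the assumptions of BBC. The metric space $\mathcal X$ carries a finite Borel measure $\omega$ of full support. The kernel $k$ is bounded, continuous and positive definite, and its integral operator $\Sigma$ on $L^2(\omega)$ is injective. Let $(e_m)_{m\ge1}$ be an orthonormal eigenbasis, with eigenvalues $\sigma_1\ge\sigma_2\ge\dots>0$, and let $r_{N+1}=\sum_{m>N}\sigma_m$.

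The functions $e_m^{\mathcal F}=\sqrt{\sigma_m}e_m$ form an orthonormal basis of the RKHS $\mathcal F$. For $f\in\mathcal F$ we write $f_m=\langle f,e_m^{\mathcal F}\rangle_{\mathcal F}$, so that
$$\|f\|_\omega^2=\langle f,\Sigma f\rangle_{\mathcal F}=\sum_m\sigma_mf_m^2 .$$
Smoothness is measured by the balls
$$\mathbb B_s=\Big\{f:\ \sum_m\sigma_m^{-s}\langle f,e_m\rangle_\omega^2=\sum_m\sigma_m^{1-s}f_m^2\le1\Big\},\qquad s\ge1 .$$
Thus $\mathbb B_1$ is the unit ball of $\mathcal F$ and $\mathbb B_2$ is that of $\Sigma L^2(\omega)$. In the notation of BBC, $s=2r+1$.

For $\alpha>1$, let $\mathfrak K_\alpha$ be the class of all such $(\mathcal X,\omega,k)$ with $\sigma_m=m^{-\alpha}$. Unless otherwise stated, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$ and $s$.

### 2.2 Finite-dimensional approximations

Given nodes $\mathbf x=(x_1,\dots,x_N)$, let $\mathcal K(\mathbf x)$ be the span of the $k(x_i,\cdot)$. The *optimal kernel approximation* $\hat f_{\rm OKA}$, or kernel interpolant, is the orthogonal projection of $f$ onto $\mathcal K(\mathbf x)$ in $\mathcal F$. The *least-squares approximation* $\hat f_{\rm LS}$ is the projection in $L^2(\omega)$. The latter cannot be computed from $f(\mathbf x)$ alone.

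We have $f-\hat f_{\rm OKA}=Qf$, where $Q$ is the orthogonal projection of $\mathcal F$ onto the functions that vanish at the nodes. The squared worst-case error of the design is
$$W(\mathbf x)=\sup_{f\in\mathbb B_1}\|Qf\|_\omega^2=\|Q\Sigma Q\| .$$
No reconstruction from $f(\mathbf x)$ has a smaller worst-case error, since $\pm Qf$ give the same data. As in the usual proofs of superconvergence (Schaback, 2018), we shall use
$$\|f-\hat f_{\rm LS}\|_\omega^2\le\|f-\hat f_{\rm OKA}\|_\omega^2\le W\,\|Qf\|_{\mathcal F}^2. \tag{1}$$

### 2.3 Determinantal designs

For $T\subset\mathbb N^*$ with $|T|=N$, let $\mathbb P_T$ have density $\det(e_m(x_i))_{m\in T,\,i\le N}^2/N!$ with respect to $\omega^{\otimes N}$. Its intensity is $\sum_{m\in T}e_m^2$ (Hough et al., 2006). The *DPP* is $\mathbb P_{[N]}$, where $[N]=\{1,\dots,N\}$.

*CVS* has density proportional to $\det(k(x_i,x_j))$. It is the mixture of the $\mathbb P_T$ in which $T$ has probability proportional to $\prod_{m\in T}\sigma_m$ (Belhadji et al., 2020).

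For either design, define
$$\mathcal R_s^{\rm OKA}=\sup_{f\in\mathbb B_s}\mathbb E\|f-\hat f_{\rm OKA}\|_\omega^2,\qquad \mathcal R_s^{\rm LS}=\sup_{f\in\mathbb B_s}\mathbb E\|f-\hat f_{\rm LS}\|_\omega^2,$$
$$\mathcal R_s^{\rm OPT}=\inf_{\mathcal A}\sup_{f\in\mathbb B_s}\mathbb E\|f-\mathcal A(\mathbf x,f(\mathbf x))\|_\omega^2 .$$
The infimum is over all measurable rules $\mathcal A$, linear or not, which may depend on $k$, $\omega$, $s$ and $N$.

### 2.4 Existing results

Both designs satisfy
$$\mathbb E\|Qf\|_{\mathcal F}^2\le\lambda\sum_m f_m^2/\sigma_m,\qquad f\in\mathcal F. \tag{2}$$
Under the DPP one may take $\lambda=4r_{N+1}$ (Belhadji, 2021, Theorem 4). Under CVS one may take $\lambda=\epsilon_1(N)$, where $\epsilon_m(N)=\sigma_m\mathbb P(m\notin T)$ and
$$\epsilon_m(N)\le\epsilon_1(N)\le\sigma_{N+1}+\min_{1\le M\le N}\frac{r_{M+1}}{N-M+1}; \tag{3}$$
see Belhadji et al. (2020) and BBC, Section 2.4. On $\mathfrak K_\alpha$, this gives $\lambda\lesssim N^{1-\alpha}$ for the DPP and $\lambda\lesssim N^{-\alpha}$ for CVS.

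BBC's Theorem 2 rests on the following bound, valid for all $M\ge0$:
$$W\le\sigma_{M+1}+\sum_{m\le M}\sigma_m\|Qe_m^{\mathcal F}\|_{\mathcal F}^2 . \tag{4}$$
It follows by splitting $\Sigma$ at index $M$ and bounding the norm of the first part of $Q\Sigma Q$ by its trace. By (2), each term of the sum has mean at most $\lambda$.

BBC's Theorem 1 states that, for $M\le N$ and $\rho=\sum_{m>N}\sigma_m^2$,
$$\mathbb E_{\rm DPP}\|f-\hat f_{\rm LS}\|_\omega^2\le2\sum_{m>M}\langle f,e_m\rangle_\omega^2+2\rho\sum_{m\le M}\sigma_m^{-2}\langle f,e_m\rangle_\omega^2. \tag{5}$$

The closest lower bounds come from column subset selection. Deshpande et al. (2006) used a nearly degenerate simplex to show that the approximation factor of volume sampling is sharp. Dereziński et al. (2020) combined simplices at several scales. Our kernels use both ideas. Those works bound the trace of $Q\Sigma Q$, whereas we need a large error on one function, under a prescribed spectrum.

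## 3 Sharp theoretical guarantees

### 3.1 Kernel interpolation and least squares

**Theorem 1.** *Let $\alpha>1$ and $s\ge1$. For each of the first four rows of Table 1, and all sufficiently large $N$,*
$$\sup_{\mathfrak K_\alpha}\mathcal R_s\asymp N^{-\gamma}.$$

**Table 1.** Sharp exponents of the mean square error. The last row is Theorem 2.

| Approx. | Design | Sharp exponent $\gamma$ | $\gamma$ at $s=1$ | BBC at $s=1$ |
|---|---|---|---|---|
| OKA | DPP | $(\alpha-1)\min\{1,\ s-\frac1{\alpha+1}\}$ | $\frac{\alpha(\alpha-1)}{\alpha+1}$ | same |
| OKA | CVS | $\alpha\min\{1,\ s-\frac1{\alpha+1}\}$ | $\frac{\alpha^2}{\alpha+1}$ | same |
| LS | DPP | $(2\alpha-1)\min\{1,\ \frac s2\}$ | $\alpha-\frac12$ | same |
| LS | CVS | $\alpha\min\{1,\ s\frac{2\alpha+1}{2\alpha+2}\}$ | $\frac{\alpha(2\alpha+1)}{2\alpha+2}$ | $\frac{\alpha^2}{\alpha+1}$ |
| OPT | CVS | $\alpha\min\{1,\ s\frac{\alpha s+1}{\alpha s+2}\}$ | $\frac{\alpha(\alpha+1)}{\alpha+2}$ | $\frac{\alpha^2}{\alpha+1}$ |

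At $s=1$, three of the four rates of BBC are optimal, and the fourth improves. At $s=2$, all four of their rates are optimal.

Superconvergence stops early. For OKA, the rate that BBC prove at $s=2$ already holds at $s=1+1/(\alpha+1)$, and further smoothness brings no gain. We call $s$ *unsaturated* when the second entry of the minimum in Table 1 is at most $1$.

The theorem also settles the question in Section 5 of BBC for general kernels.

**Corollary 1.** *For all sufficiently large $N$,*
$$\sup_{\mathfrak K_\alpha}\mathbb E_{\rm DPP}W\asymp N^{-\alpha(\alpha-1)/(\alpha+1)},\qquad \sup_{\mathfrak K_\alpha}\mathbb E_{\rm CVS}W\asymp N^{-\alpha^2/(\alpha+1)} .$$
*In particular, neither design guarantees the optimal worst-case rate $N^{-\alpha}$.*

*Proof.* By (4), $\mathcal R_1^{\rm OKA}\le\mathbb EW\le\min_M(\sigma_{M+1}+M\lambda)\lesssim\lambda^{\alpha/(\alpha+1)}$. Now apply Theorem 1. ∎

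### 3.2 Arbitrary reconstructions under CVS

The loss in Theorem 1 could be due to the approximation or to the nodes. Under CVS, both contribute.

**Theorem 2.** *Let $\alpha>1$, $s\ge1$ and $\beta=\alpha+2/s$. Under CVS, for all sufficiently large $N$,*
$$\sup_{\mathfrak K_\alpha}\mathcal R_s^{\rm OPT}\asymp N^{-\alpha\min\{1,\ s-1/\beta\}} .$$

This exponent is smaller than $\alpha s$ for every $s\ge1$. By contrast, weighted least squares with i.i.d. Christoffel sampling achieves $(\log N/N)^{\alpha s}$ on all of $\mathfrak K_\alpha$. For $\alpha=2$ and $s=1$, the exponent is $4/3$ for interpolation at CVS nodes, $3/2$ for the best rule at those nodes, and $2$ for optimal designs.

The upper bound is achieved by an explicit linear rule. Suppose that (2) holds with $\lambda\le1$, and define the integer $L\ge0$ by $2^L\le\lambda^{-1/\beta}<2^{L+1}$. Let $I_i=[2^i,2^{i+1})$ for $0\le i<L$, and $I_L=[2^L,\infty)$. Let $\Sigma_i$ be the part of $\Sigma$ with indices in $I_i$, and set
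$$t_i=2^{-i(\beta-1)},\qquad Y_i=\min\{t_i,\|Q\Sigma_iQ\|\}.$$
The *modified interpolant* $\hat f_{\rm MOD}$ minimizes
$$\mathfrak p(h)=\sum_{i=0}^L\Big(Y_i\|Qh\|_{\mathcal F}^2+t_i^{-1}\|Q\Sigma_ih\|_{\mathcal F}^2\Big) \tag{6}$$
over all $h\in\mathcal F$ with $h(\mathbf x)=f(\mathbf x)$. Dropping the second term in (6) gives back OKA.

Our new upper bounds use nothing about the design beyond (2).

**Proposition 1.** *Consider a kernel in $\mathfrak K_\alpha$ and a random design satisfying (2) with $0<\lambda\le1$. For $f\in\mathbb B_s$,*
$$\mathbb E\|f-\hat f_{\rm OKA}\|_\omega^2\lesssim\lambda^{\min\{1,\ s-1/(\alpha+1)\}},$$
$$\mathbb E\|f-\hat f_{\rm LS}\|_\omega^2\lesssim\lambda^{\min\{1,\ s(2\alpha+1)/(2\alpha+2)\}},$$
$$\mathbb E\|f-\hat f_{\rm MOD}\|_\omega^2\lesssim\lambda^{\min\{1,\ s-1/\beta\}} .$$

The suprema in Theorems 1 and 2 allow the kernel and the function to depend on $N$. The next result shows that the exponents do not come from this freedom.

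**Proposition 2.** *Fix a row of Table 1 and $s\ge1$.*

1. *If the design is CVS, or if $s$ is unsaturated, a single kernel in $\mathfrak K_\alpha$ satisfies $\mathcal R_s\gtrsim N^{-\gamma}$ for all large $N$. In the remaining cases, for each $\delta>0$, a single kernel satisfies $\mathcal R_s\ge N^{-\gamma-\delta}$ for all large $N$.*
2. *For OKA and LS with $s$ unsaturated, there are a kernel in $\mathfrak K_\alpha$, a function $f\in\mathbb B_s$ and $c>0$ such that, for all large $N$,*
$$\mathbb P\big(\|f-\hat f\|_\omega^2\ge cN^{-\gamma}/\log^2N\big)\ge c .$$

### 3.3 Analytic periodic kernels

The kernels behind Theorems 1 and 2 are built for the purpose. For fast spectral decay, classical kernels already attain the bound given by (4).

Let $\mathcal X=\mathbb R/2\pi\mathbb Z$ carry the uniform probability measure, and let
$$k(x,y)=\sum_{\mu\in\mathbb Z}a_{|\mu|}e^{\mathrm i\mu(x-y)},\qquad 0<a_{\mu+1}\le q\,a_\mu\quad(\mu\geq 0), \tag{7}$$
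for some $q<1$. Examples are the Poisson kernel, the periodized Gaussian, and $\exp(t\cos(x-y))$ with $t>0$.

**Theorem 3.** *Let $k$ satisfy (7) and let $N$ be odd. Under both the DPP and CVS,*
$$\mathcal R_1^{\rm OPT}\asymp\mathcal R_1^{\rm OKA}\asymp\mathbb EW\asymp N\sigma_{N+1},$$
*whereas $W\lesssim\sigma_{N+1}$ for $N$ equispaced nodes. The constants depend only on $q$.*

### 3.4 Proofs

#### 3.4.1 Proof of Proposition 1

We use three elementary facts. First, suppose that a nonnegative quadratic form $\mathfrak q$ on $\mathcal F$ is bounded both by $\sum a_mf_m^2$ and by $\sum b_mf_m^2$. Splitting $f$ according to whether $a_m\le b_m$ gives
$$\mathfrak q(f)\le2\sum_m\min\{a_m,b_m\}f_m^2. \tag{8}$$
Second, if $t$ runs over a geometric progression of ratio $2$ and $A,B,b>0$, then
$$\sum_t\min\{At,Bt^{-b}\}\le C_b\,A^{b/(1+b)}B^{1/(1+b)}. \tag{9}$$
Third, for $0<\sigma\le1$ and $\eta>0$,
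$$\sigma^{s-1}\lambda\max\{\sigma,\lambda\}^{-\eta}\le\lambda^{\min\{1,s-\eta\}}, \tag{10}$$
because the left side is largest at $\sigma=\lambda$ or $\sigma=1$.

*Interpolation.* Markov's inequality in (4), with $M=\lfloor(2/t)^{1/\alpha}\rfloor$, gives $\mathbb P(W>t)\le\lambda(2/t)^{1+1/\alpha}$. Put $\tau_i=2^i\lambda^{\alpha/(\alpha+1)}$, and define
$$\Omega_0=\{W\le\tau_0\},\qquad\Omega_i=\{\tau_{i-1}<W\le\tau_i\}\quad(i\ge1).$$
Then $\mathbb P(\Omega_i)\lesssim\lambda\tau_i^{-1-1/\alpha}$ for all $i\ge0$, the right side being $1$ for $i=0$.

By (1) and (2), the form $\mathbb E[1_{\Omega_i}\|Qf\|_\omega^2]$ is bounded by $\tau_i\lambda\sum f_m^2/\sigma_m$ and by $\tau_i\mathbb P(\Omega_i)\sum f_m^2$. Hence (8) gives
$$\mathbb E\|Qf\|_\omega^2\lesssim\lambda\sum_mf_m^2\sum_{i\ge0}\min\{\tau_i/\sigma_m,\ \tau_i^{-1/\alpha}\}.$$
The inner sum is $\lesssim\sigma_m^{-1/(\alpha+1)}$ by (9). It is also $\lesssim\tau_0^{-1/\alpha}=\lambda^{-1/(\alpha+1)}$. Since $\sum\sigma_m^{1-s}f_m^2\le1$, the claim follows from (10).

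*Least squares.* The form $\mathbb E[1_{\Omega_i}\|f-\hat f_{\rm LS}\|_\omega^2]$ is bounded by $\tau_i\lambda\sum f_m^2/\sigma_m$ and by $\mathbb P(\Omega_i)\sum\sigma_mf_m^2$. In the same way,
$$\mathbb E\|f-\hat f_{\rm LS}\|_\omega^2\lesssim\lambda\sum_mf_m^2\sum_{i\ge0}\min\{\tau_i/\sigma_m,\ \sigma_m\tau_i^{-1-1/\alpha}\}\lesssim\sum_mf_m^2\min\{\lambda\sigma_m^{-1/(2\alpha+1)},\sigma_m\}.$$
On $(0,1]$, the function $\sigma^{s-1}\min\{\lambda\sigma^{-1/(2\alpha+1)},\sigma\}$ is largest at $\sigma=\lambda^{(2\alpha+1)/(2\alpha+2)}$ or at $\sigma=1$. This gives the second claim.

*The modified interpolant.* Let $A_i=Q\Sigma_iQ$. Every $a\in[0,\|A_i\|]$ satisfies $a\le Y_i+a^2/t_i$. So, for $h=Qh$,
$$\|h\|_\omega^2=\sum_i\langle h,A_ih\rangle_{\mathcal F}\le\sum_i\big(Y_i\|h\|_{\mathcal F}^2+t_i^{-1}\|A_ih\|_{\mathcal F}^2\big)=\mathfrak p(h).$$
Since $Q\Sigma Q\neq0$, we have $\sum Y_i>0$, and $\mathfrak p$ is coercive on the range of $Q$. The minimizer $\hat f_{\rm MOD}$ is therefore unique, linear in the data, and $\mathfrak p$-orthogonal to that range. The classical argument of optimal recovery (Golomb and Weinberger, 1959) gives
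$$\|f-\hat f_{\rm MOD}\|_\omega^2\le\mathfrak p(f-\hat f_{\rm MOD})\le\mathfrak p(f).$$

It remains to bound $\mathbb E\mathfrak p(f)$. By (2), and since $\sigma_m\le2^{-i\alpha}$ on $I_i$,
$$\sum_it_i^{-1}\mathbb E\|Q\Sigma_if\|_{\mathcal F}^2\le\lambda\sum_it_i^{-1}\sum_{m\in I_i}\sigma_mf_m^2\le\lambda\max_{0\le i\le L}2^{i(\beta-1-\alpha s)}\le\lambda^{\min\{1,s-1/\beta\}}.$$
The last step uses $\beta-1-\alpha s=\beta(1-s+1/\beta)$ and $2^{L\beta}\le1/\lambda$.

Next, $\mathbb EY_i\lesssim2^i\lambda$. For $i<L$ this follows from $Y_i\le\operatorname{tr}A_i$ and (2). For $i=L$ it follows from $t_L\le2^{\beta}2^L\lambda$. Since also $Y_i\le t_i$, (8) and (9) yield
$$\sum_i\mathbb E\big[Y_i\|Qf\|_{\mathcal F}^2\big]\lesssim\lambda\sum_mf_m^2\sum_{i=0}^L\min\{2^i,\ t_i/\sigma_m\}\lesssim\lambda\sum_mf_m^2\max\{\sigma_m,\lambda\}^{-1/\beta}.$$
We conclude by (10). ∎

#### 3.4.2 A family of kernels

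The idea is to make the sum of a function over a set of $n$ points expensive in RKHS norm. If the design misses one of these points, the interpolant of a small constant tries to cancel the sum at the missing point. This multiplies the pointwise error by a factor of order $n$.

Take $\mathcal X=\mathbb N^*$ with the discrete metric. Given an orthonormal basis $(\phi_m)$ of $\ell^2$, set
$$K=\sum_m m^{-\alpha}\phi_m\otimes\phi_m,\qquad\omega(\{x\})=K(x,x),\qquad k(x,y)=\frac{K(x,y)}{\sqrt{K(x,x)K(y,y)}} .$$
Then $\omega$ is finite with full support, $k(x,x)=1$, and the triple belongs to $\mathfrak K_\alpha$. Multiplication by $\sqrt{K(x,x)}$ maps $L^2(\omega)$ unitarily onto $\ell^2$. It turns $\Sigma$ into $K$ and $k(x,\cdot)$ into a multiple of $K\delta_x$, and it preserves both designs. We may thus work with $K$ and the counting measure. We write $e_m$ for $\phi_m$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\ell^2$.

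A *block* depends on an odd integer $n\ge3$, a real $\theta>0$ and an integer $d\ge0$. Put
$$H=\{3m:n<m<2n\},\qquad j=3\lceil n^{1+\theta/\alpha}\rceil+1,$$
$$J=H\cup\{j\},\qquad D=\{3m+2:d\le m<2d\}.$$
These sets serve both as sets of points and as sets of indices. We have $|J|=n$, $|D|=d$, and
$$\sigma_m\asymp n^{-\alpha}\ \ (m\in H),\qquad\sigma_j\asymp n^{-\alpha-\theta},\qquad\sigma_m\asymp d^{-\alpha}\ \ (m\in D).$$

The set $D$ is needed only for the DPP, where it draws one node away from $J$. If $d=0$, put $w=0$. If $d\ge1$, we require $p=1/\theta\in\{1,2\}$ and
$$w:=\tfrac12\,n^{\alpha p+1}d^{1-\alpha p}\le\tfrac12. \tag{11}$$

Define
$$e_j=\sqrt{(1-w)/n}\;1_J+\sqrt{w/d}\;1_D,$$
the last term being absent if $d=0$. Let $(e_m)_{m\in H}$ be any orthonormal basis of the functions supported on $J$ with zero sum. Let $(e_m)_{m\in D}$ complete these to an orthonormal basis of the functions supported on $J\cup D$. Our kernels consist of disjoint blocks, with $e_m=\delta_m$ for every $m$ outside the blocks.

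For a given block, let $\Gamma$ be the event that $\mathbf x$ misses exactly one point of $J$ and contains at most one point of $D$.

**Lemma 1.** *Let $f=\sigma_j^{s/2}e_j$, which belongs to $\mathbb B_s$.*

*(a) If $\theta=1/2$, then $\|f-\hat f_{\rm LS}\|^2\gtrsim n^{-(\alpha+1/2)s}$ on $\Gamma$.*

*(b) If $\theta=1$, and $d$ is zero or exceeds a constant depending on $\alpha$, then $\|f-\hat f_{\rm OKA}\|^2\gtrsim n^{1-(\alpha+1)s}$ on $\Gamma$.*

*(c) If $\theta=2/s$ and $d=0$, then $\mathcal R_s^{\rm OPT}\gtrsim\mathbb P(\Gamma)\,n^{-1-\alpha s}$.*

*Proof.* For (a) and (b), let $p=1/\theta$. Let $y$ be the missing point of $J$, and $z$ the node in $D$. Define
$$u=e_j+\sqrt{n(1-w)}\,\big(\delta_y-\tfrac1n1_J\big)-e_j(z)\delta_z,$$
omitting the last term if $D$ contains no node. Then $u$ vanishes at all nodes, and $\langle u,e_j\rangle\in[1/2,1]$. Its components with indices in $H$ have total squared norm at most $n$. Those with indices in $D$, if any, have total squared norm at most $w/d$. By (11),
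$$\|K^{-p/2}u\|^2\lesssim n^{\alpha p+1}+\sigma_j^{-p}+w\,d^{\alpha p-1}\lesssim\sigma_j^{-p}. \tag{12}$$

(a) For each node $x$, $\langle K^{-1}u,K\delta_x\rangle=u(x)=0$. Thus $K^{-1}u$ is orthogonal to $\mathcal K(\mathbf x)$ in $\ell^2$, and (12) gives
$$\|f-\hat f_{\rm LS}\|^2\ge\frac{\langle f,K^{-1}u\rangle^2}{\|K^{-1}u\|^2}\gtrsim\sigma_j^s .$$

(b) Let $v=Qe_j$. Since $u=Qu$, (12) gives
$$\langle v,e_j\rangle=\sigma_j\|v\|_{\mathcal F}^2\ge\sigma_j\frac{\langle e_j,u\rangle_{\mathcal F}^2}{\|u\|_{\mathcal F}^2}\gtrsim1 .$$
Write $1_J/\sqrt n=\sqrt{1-w}\,e_j+g$, where $g$ lies in the span of $(e_m)_{m\in D}$ and $\|g\|\le1$. If $d=0$, then $g=0$. Otherwise, $\|v\|_{\mathcal F}^2\le1/\sigma_j$ and (11) imply
$$\langle v,g\rangle^2\le\max_{m\in D}\sigma_m/\sigma_j\lesssim n^{\alpha+1}d^{-\alpha}\le1/d .$$
Since $v$ vanishes on $J\setminus\{y\}$, we obtain $v(y)/\sqrt n=\langle v,1_J/\sqrt n\rangle\gtrsim1$. Hence $\|Qf\|^2\ge\sigma_j^sv(y)^2\gtrsim n\sigma_j^s$.

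(c) We average over a random function, following Bakhvalov (1959). Let $\varepsilon$ be uniform among the sign vectors on $J$ whose sum is $\pm1$, independent of $\mathbf x$, and extended by zero. Since $\langle\varepsilon,e_j\rangle^2=1/n$,
$$\|K^{-s/2}\varepsilon\|^2\lesssim n^{1+\alpha s}+\sigma_j^{-s}/n\lesssim n^{1+\alpha s}.$$
So $a\varepsilon\in\mathbb B_s$ for a constant $a$ with $a^2\asymp n^{-1-\alpha s}$.

Fix $\mathbf x\in\Gamma$, with missing point $y$. With probability $(n+1)/(2n)$, the signs on $J\setminus\{y\}$ sum to zero. Given any such signs, $\varepsilon(y)$ is uniform on $\{\pm1\}$. The average squared error of any rule at $y$ is therefore at least $a^2/2$. Averaging over $\mathbf x$ proves (c). ∎

**Lemma 2.** *(a) Under the DPP, if $d\ge1$ and $\max J\le N\le d$, then $\mathbb P(\Gamma)=w$.*

*(b) Let $d=0$ and $b=\alpha+\max\{1,\theta\}$. There is $c_0>0$ such that, under CVS, $\mathbb P(\Gamma)\gtrsim n^bN^{-\alpha}$ whenever $n^b\le c_0N^\alpha$.*

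*Proof.* Each $e_m$ is supported either inside or outside $J\cup D$. Under $\mathbb P_T$, this set therefore contains exactly $|T\cap(J\cup D)|$ distinct nodes, since otherwise the determinant vanishes.

(a) There are $n$ nodes in $J\cup D$. All $e_m$ with $m\le N$ are constant on $D$, so at most one node lies in $D$. The expected number of nodes in $D$ is $\sum_{z\in D}e_j(z)^2=w$.

(b) Here $\mathbb P(\Gamma)=\mathbb P(|J\setminus T|=1)$. Put $\Lambda=\sum_{m\in J}\sigma_m^{-1}\asymp n^b$. By (3) and a union bound, $\mathbb P(J\not\subset T)\le\epsilon_1(N)\Lambda\le1/2$ if $c_0$ is small. In particular, $n\le N$.

Let $Z_i$ be the $i$-th elementary symmetric function of $(\sigma_m)_{m\notin J}$. Then
$$\mathbb P(|J\setminus T|=1)=\mathbb P(J\subset T)\,\Lambda\,\frac{Z_{N-n+1}}{Z_{N-n}} .$$
Summing over sets $U$ of size $N-n$ disjoint from $J$,
$$(N-n+1)Z_{N-n+1}=\sum_U\Big(\prod_{m\in U}\sigma_m\Big)\sum_{m\notin U\cup J}\sigma_m\ge r_{N+1}Z_{N-n}.$$
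Thus $\mathbb P(\Gamma)\ge\Lambda r_{N+1}/(2N)\gtrsim n^bN^{-\alpha}$. ∎

#### 3.4.3 Proof of Theorems 1 and 2 and Proposition 2

*Upper bounds.* Proposition 1 covers every row except LS under the DPP. For that row, apply (5) with the largest $M$ such that $\sigma_M^2>\rho$. This $M$ lies in $[N]$, since $\sigma_{N+1}^2\le\rho<1$. We get
$$\mathcal R_s^{\rm LS}\le2\sup_m\sigma_m^s\min\{1,\rho/\sigma_m^2\}\le2\rho^{\min\{1,s/2\}},\qquad\rho\asymp N^{1-2\alpha}.$$

*Lower bounds under CVS.* Take $\theta=1$ for OKA, $\theta=1/2$ for LS, and $\theta=2/s$ for OPT. Use all the blocks with $n=3^\ell$, $\ell\ge1$, and $d=0$. They are disjoint, and the resulting kernel does not depend on $N$.

Lemmas 1 and 2 applied to the block $n=3$ give $\mathcal R_s\gtrsim N^{-\alpha}$. This is the first entry of each minimum in Table 1.

For the second entry, use the largest block with $n^b\le c_0N^\alpha$. Then $n\asymp N^{\alpha/b}$ and $\mathbb P(\Gamma)\gtrsim1$. For OKA and LS we have $b=\alpha+1$, and Lemma 1 gives
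$$\mathcal R_s^{\rm OKA}\gtrsim N^{-\alpha(s-1/(\alpha+1))},\qquad\mathcal R_s^{\rm LS}\gtrsim N^{-\alpha s(2\alpha+1)/(2\alpha+2)}.$$
For OPT with $s\le2$ we have $b=\beta$ and $1+\alpha s=\beta s-1$, so $\mathcal R_s^{\rm OPT}\gtrsim N^{-\alpha(s-1/\beta)}$. For $s>2$ the minimum equals $1$, and this case is already covered.

*Lower bounds under the DPP.* Take $p=1$ for OKA and $p=2$ for LS. Fix
$$\kappa\ge\kappa_p:=\frac{\alpha p+1}{\alpha p-1},$$
and use all the blocks with $n=3^\ell$, $\theta=1/p$ and $d=\lceil n^\kappa\rceil$. They satisfy (11). They are disjoint because $2\lceil n^\kappa\rceil\le3n^\kappa\le\lceil(3n)^\kappa\rceil$.

Given a large $N$, consider the first block with $d\ge N$. With constants that also depend on $\kappa$, we have $d\asymp N$ and $n\asymp N^{1/\kappa}$. By (11), $\max J\lesssim d^{1-1/(\alpha p)}=o(N)$. Lemma 2(a) therefore gives
$$\mathbb P(\Gamma)=w\asymp N^{1-\alpha p}n^{\alpha p+1}.$$

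For $\kappa=\kappa_p$ this probability has order $1$, and Lemma 1 yields
$$\mathcal R_s^{\rm OKA}\gtrsim N^{-(\alpha-1)(s-1/(\alpha+1))},\qquad\mathcal R_s^{\rm LS}\gtrsim N^{-(2\alpha-1)s/2}.$$
For general $\kappa$, the same argument yields $N^{1-\alpha p-O(1/\kappa)}$, which proves the second assertion of Proposition 2(1). Finally, the kernel with the single block $n=3$, $d=N$ gives $\mathcal R_s\gtrsim N^{1-\alpha p}$. This completes the proof of both theorems and of Proposition 2(1).

*A single function.* Use the fixed kernels above, with $\kappa=\kappa_p$ for the DPP. Let $f^{(\ell)}$ be the function of Lemma 1 for block $\ell$, and put $f=\frac12\sum_\ell\ell^{-1}f^{(\ell)}\in\mathbb B_s$.

The blocks are orthogonal in both $\ell^2$ and $\mathcal F$, and $\mathcal K(\mathbf x)$ splits along them. On block $\ell$, the residual of $f$ is thus $1/(2\ell)$ times that of $f^{(\ell)}$. For unsaturated $s$, the block used above has $\ell\asymp\log N$ and $\mathbb P(\Gamma)\gtrsim1$. This proves Proposition 2(2). ∎

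#### 3.4.4 Proof of Theorem 3

Write $N=2L+1$. The eigenfunctions are $1$, $\sqrt2\cos\mu x$ and $\sqrt2\sin\mu x$. We have $\sigma_{N+1}=a_{L+1}$ and $r_{N+1}\le2\sigma_{N+1}/(1-q)$.

*Upper bounds.* Both designs satisfy (2) with $\lambda\lesssim\sigma_{N+1}$; for CVS, take $M=N$ in (3). By (4) with $M=N$,
$$\mathcal R_1^{\rm OPT}\le\mathcal R_1^{\rm OKA}\le\mathbb EW\lesssim N\sigma_{N+1}.$$
If $h$ vanishes at the points $2\pi i/N$, its Fourier coefficients satisfy $\hat h(\mu)=-\sum_{t\ne0}\hat h(\mu+tN)$. By Cauchy–Schwarz in each residue class, $\sum_{|\mu|\le L}|\hat h(\mu)|^2\le r_{N+1}\|h\|_{\mathcal F}^2$. So $W\le r_{N+1}+\sigma_{N+1}$ for equispaced nodes.

*Reduction to the DPP.* Under CVS,
$$\frac1{\mathbb P(T=[N])}=\sum_{|T|=N}\frac{\prod_{m\in T\setminus[N]}\sigma_m}{\prod_{m\in[N]\setminus T}\sigma_m}\le\prod_{m\le N}\Big(1+\frac{a_L}{\sigma_m}\Big)\prod_{m>N}\Big(1+\frac{\sigma_m}{a_L}\Big)\le e^{4/(1-q)}.$$
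It is therefore enough to prove $\mathcal R_1^{\rm OPT}\gtrsim N\sigma_{N+1}$ under the DPP.

*A function vanishing at the nodes.* Under the DPP, the points $\zeta_i=e^{\mathrm ix_i}$ are distributed as the eigenvalues of a Haar unitary matrix. Let $S_l$ be their elementary symmetric polynomials, and set
$$u(x)=e^{-\mathrm iLx}\prod_{i=1}^N(e^{\mathrm ix}-\zeta_i)=\sum_{l=0}^N(-1)^lS_l\,e^{\mathrm i(L+1-l)x}.$$

The moments of the $S_l$ are classical; see Diaconis and Gamburd (2004). Schur polynomials with at most $N$ rows are orthonormal under this law, and each $S_l$ is one of them. By Pieri's rule, $S_lS_{l'}$ is a sum of at most $l+1$ distinct Schur polynomials. Also, $|S_l|=|S_{N-l}|$. With $\nu_l=1+\min\{l,N-l\}$, it follows that
$$\mathbb E\|u\|_\omega^2=N+1,\qquad\mathbb E\big[|S_l|^2\|u\|_\omega^2\big]\le(N+1)\nu_l .$$
Let $G$ be the event that $|S_l|\le4\nu_l^2$ for all $l$. Since $1_{G^c}\le\sum_l|S_l|^2/(16\nu_l^4)$,
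$$\mathbb E\big[1_G\|u\|_\omega^2\big]\ge(N+1)\Big(1-\frac1{16}\sum_{l=0}^N\nu_l^{-3}\Big)\ge\frac{N+1}2. \tag{13}$$

*Averaging over a box.* For $m\le N+2$, let $\mu_m$ be the frequency of $e_m$, and put $h_m=L+2-\mu_m\ge1$. Each value of $h_m$ occurs at most twice, and $\sigma_{N+1}/\sigma_m\le q^{h_m-1}$. Hence, for some $c=c(q)>0$, the box
$$B=\Big\{\sum_{m\le N+2}y_me_m:\ |y_m|\le c_m\Big\},\qquad c_m=c\sqrt{\sigma_{N+1}}\,h_m^4,$$
is contained in $\mathbb B_1$.

Fix $\mathbf x\in G$. Since $\nu_l\le L+2-|L+1-l|$, we have $|\langle u,e_m\rangle_\omega|\le6h_m^2$. Put $\eta=c\sqrt{\sigma_{N+1}}/20$, and let $v$ be whichever of $\eta\operatorname{Re}u$ and $\eta\operatorname{Im}u$ has the larger norm. Then $v$ vanishes at the nodes, lies in the span of $B$, and satisfies
$$\|v\|_\omega^2\ge\tfrac12\eta^2\|u\|_\omega^2,\qquad\sum_{m\le N+2}\frac{|\langle v,e_m\rangle_\omega|}{c_m}\le\frac{12}{20}\sum_{h\ge1}h^{-2}<1 .$$
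Consequently, $B\cap(B-v)$ has at least half the volume of $B$.

For $f$ in this intersection, $f$ and $f+v$ both lie in $B$ and give the same data. The squared errors of any rule on these two functions sum to at least $\|v\|_\omega^2/2$. Its squared error averaged over $B$ is thus at least $\|v\|_\omega^2/8$. Taking the expectation over $\mathbf x$ and using (13),
$$\mathcal R_1^{\rm OPT}\ge\eta^2(N+1)/32\gtrsim N\sigma_{N+1}.$$
∎

## 4 Discussion and open questions

First, the discrete domain in Section 3.4.2 is only a convenience. Choose disjoint intervals $I_x\subset[0,1]$ with $K(x,x)/|I_x|\to0$, and $L^2$-normalized tent functions $\psi_x$ on them. Then $\sum_{x,y}K(x,y)\psi_x\otimes\psi_y$ is a continuous kernel on $[0,1]$. For the Lebesgue measure it has the same nonzero spectrum, and the set of intervals that contain a node follows the discrete design. The errors are unchanged, and only the injectivity of $\Sigma$ is lost.

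Second, Theorem 1 is compatible with the fast rates that BBC observe in Sobolev spaces. It shows that a proof of those rates must use the eigenfunctions. The eigenfunctions of our kernels concentrate on sets of small $\omega$-measure, and we do not identify the weakest condition that excludes this behavior.

Third, Theorem 2 concerns CVS drawn from the kernel of the RKHS itself, and other kernel-based designs can behave differently. For instance, continuous randomly pivoted Cholesky attains the optimal algebraic rate up to logarithms (arXiv:2612.40473). Our modified interpolant also requires the spectral decomposition of $\Sigma$. We do not know whether its rate can be reached using kernel evaluations alone.

Finally, in the saturated DPP cases, our fixed kernels reach the rate only up to $N^{-\delta}$. We leave open whether this loss can be removed, and whether Theorem 3 extends to the sinc kernel studied by BBC.

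## 5 Conclusion

For polynomially decaying eigenvalues, Table 1 gives the best possible spectral guarantees for kernel interpolation and least squares under both determinantal designs. The interpolation rates of BBC on the unit ball are exact. Their least-squares rate under CVS can be improved, and three of their four rates for smooth functions hold under weaker smoothness. A modified interpolant extracts the best possible rate from CVS nodes, and that rate is still polynomially slower than the one guaranteed by i.i.d. Christoffel sampling.
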